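# A tight bound on rounds for oblivious random generation of linear extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies samplers for linear extensions which, like the chain of Bubley and Dyer, try to transpose neighbouring elements at positions chosen without inspecting the current extension. We allow these choices any joint distribution. We count rounds, where a round may make any number of attempts inside disjoint windows of at most $w$ consecutive positions.

For $2\le w\le n/40$ and $e^{-n}\le\varepsilon\le 1/4$, we show that $\Theta((n/w)\log(n/\varepsilon))$ rounds are necessary and sufficient to reach variation distance $\varepsilon$, in the worst case over $n$-element partial orders. The lower bound is our main result; the upper bound reschedules a chain analysed by Wang. For constant $\varepsilon$, the lower bound survives a uniformly random start and $n^{1-\delta}$ bits of information about it, for any fixed $\delta>0$. It concerns rounds, not the total number of transpositions.

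## 1. Introduction

Let $P$ be a partial order on $n$ elements, and let $\Omega(P)$ be its set of linear extensions. Karzanov and Khachiyan [8] sample from $\Omega(P)$ by repeatedly choosing two neighbouring positions and, on the toss of a coin, transposing their occupants if they are incomparable. Bubley and Dyer [5] chose the position from a parabolic distribution and obtained mixing time $O(n^3\log n)$. Wilson [17] proved that the original chain has worst-case mixing time $\Theta(n^3\log n)$.

Bubley and Dyer observed that no concave distribution on positions can beat order $n^3$, and asked what other chains might achieve. The greatest gain so far has come from making successive choices dependent. Wang [16] recently proved that the random-to-random and promotion chains of [2, 3], whose steps are scans of consecutive positions, mix in $O(n\log n)$ scans. The promotion scans can be pipelined into $O(n\log n)$ parallel rounds.

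All of these samplers are *oblivious*: the attempted transpositions do not depend on the current extension. We ask how far an oblivious sampler can go.

The known lower bounds rely on independence. Platnick and Anand [13], for example, show that a fixed schedule with independent fair coins needs $(\pi^{-2}+o(1))n^2\log n$ rounds on the antichain. Without such a restriction the antichain is easy, and can be shuffled exactly in $O(n)$ rounds (see Angel and Holroyd [1]). In fact all three examples used for lower bounds in [5] can be sampled exactly in $O(n)$ rounds, as we recall in Section 4. For general oblivious samplers, we know of no earlier bound beyond the order $n$ rounds needed to move an element from one end to the other.

In this paper we show that a disjoint union of short fences requires order $n\log n$ rounds, even from a sampler designed for that partial order. Wang's bound is therefore optimal in parallel time. More generally, suppose that unlimited work inside windows of width $w\le n/40$ counts as one round. Then order $(n/w)\log n$ rounds are required. If the sampler may also ask $b=o(n)$ questions about the state, order $(n/w)\log(n/(b+1))$ rounds are still required.

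The reason is that the two ends of a fence of length $r$ have correlation of order $3^{-r}$ in equilibrium. We prove that this correlation is almost unchanged if one end is observed before the sampler runs and the other end afterwards, unless the sampler takes order $rn/w$ rounds. With $r$ of order $\log n$, the surviving correlation can be detected.

Comparing static correlation with a speed of propagation is the idea behind the lower bound of Feng, Sun and Yin [6] for distributed sampling. Speed limits also underlie the work of Hayes and Sinclair [7] and Lieb and Robinson [11]. In those settings, interactions follow a fixed graph at a prescribed rate. Here the sampler decides which positions interact, and in $O(n)$ rounds every element can meet every other. We obtain a speed limit from a hierarchy of equations for marginal distributions, a device borrowed from kinetic theory [10].

## 2. Notation and preliminaries

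Logarithms are natural unless a base is shown. We write $\lambda$ for the uniform distribution on $\Omega(P)$.

The *gate* $\tau_i$ transposes the elements in positions $i$ and $i+1$ if they are incomparable, and otherwise does nothing. A *round of width $w$* consists of a partition of the positions into intervals of length at most $w$, called *windows*, and a finite sequence of gates, each lying inside a window. A *network* of width $w$ and *depth* $D$ is a sequence of $D$ such rounds. The partition may change between rounds, and rounds may be empty. For $w=2$, a round is just a set of disjoint gates.

An *oblivious sampler* chooses a network at random and applies it to the starting extension. The distribution of the network is arbitrary and may depend on $P$, but not on the start. The sampler has depth $D$ if every network it can choose does. Its *error* at a start $x$ is the variation distance between its output and $\lambda$.

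The chains of [5] are oblivious samplers. So is perfect resampling of the windows, which amounts to applying a uniform element of the finite group generated by their gates.

A sampler *with $b$ questions* may also ask, adaptively, up to $b$ yes/no questions about the start. This covers questions about later states too. We use only one consequence: once its random bits are fixed, such a sampler chooses among at most $2^b$ networks.

A *placement* of a partial order $Q$ is an order-preserving injection of $Q$ into the $n$ positions. A gate acts on placements by exchanging the contents of its two positions, either of which may be empty, unless they hold comparable elements. We use two immediate facts.

1. Each gate is an involution on placements, so every network preserves the uniform distribution on them.
2. Suppose $Q$ is a union of connected components of $P$. Then the placement of $Q$ within an extension of $P$ evolves by this rule, whatever the other elements do. It is uniform when the extension is uniform.

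The *fence* $Z_r$ has elements $a_1,\dots,a_r$ and relations
$$a_1\prec a_2\succ a_3\prec a_4\succ\cdots.$$
Only consecutive elements are comparable. Put
$$v_r=\frac{|\Omega(Z_r)|}{r!},\qquad \rho_r=\frac{v_{r+1}}{v_r}.$$
Then $Z_r$ has $n(n-1)\cdots(n-r+1)\,v_r$ placements. For a placement in which $a_1$ has position $p$, let $h=1-p/(n+1)$. The following lemma is proved in Appendix A.

**Lemma 1.** *For $r\le n$, the mean of $h$ over all placements of $Z_r$ is $\rho_r$. As $r\to\infty$,*
$$v_r=\Theta\big((2/\pi)^r\big),\qquad \rho_r\to\frac2\pi,\qquad |\rho_{r+1}-\rho_r|=\Big(\frac{32}{27\pi}+o(1)\Big)3^{-r}.$$

## 3. The lower bound

If $x$ is a placement of $Z_l$ and $k\le l$, write $x|_k$ for its restriction to $a_1,\dots,a_k$. If $\mu$ is a distribution on such placements, write $\mu_k$ for the distribution of $x|_k$. We first describe the effect of one round on these marginals. The important point is that the coefficients below do not depend on $l$.

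**Lemma 2.** *Fix a round of width $w$, and let $\Phi_k$ be its action on placements of $Z_k$. There are coefficients $c_{k,j}(y,u)$, indexed by placements $y$ of $Z_k$ and $u$ of $Z_{k+j}$, such that*
$$\sum_u|c_{k,j}(y,u)|\le 2w^j$$
*and the following holds. If $k\le l\le n$, and the round takes a distribution $\mu$ on placements of $Z_l$ to $\mu'$, then*
$$\mu'_k(y)=\mu_k(\Phi_k^{-1}y)+\sum_{j=1}^{l-k}\sum_u c_{k,j}(y,u)\,\mu_{k+j}(u).\tag{1}$$

**Proof.** Define $c_{k,j}(y,u)=0$ unless $u$ puts $a_k,\dots,a_{k+j}$ in a single window. In that case define
$$c_{k,j}(y,u)=\mathbf 1\{(\Phi_{k+j}u)|_k=y\}-\mathbf 1\{(\Phi_{k+j-1}(u|_{k+j-1}))|_k=y\}.$$

Let $x$ be a placement of $Z_l$. Let $J\le l-k$ be the largest integer for which $x$ puts $a_k,\dots,a_{k+J}$ in one window. No element leaves its window during the round. Hence $a_{k+J}$ never shares a gate with $a_{k+J+1}$, if the latter exists.

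These two form the only comparable pair joining the first $k+J$ elements to the rest. The first $k+J$ elements therefore evolve by $\Phi_{k+J}$. Telescoping gives
$$\mathbf 1\{(\Phi_lx)|_k=y\}=\mathbf 1\{\Phi_k(x|_k)=y\}+\sum_{j=1}^{l-k}c_{k,j}(y,x|_{k+j}),$$
since the terms with $j>J$ vanish. Averaging over $x$ proves (1).

It remains to count the placements $u$ that contribute for a fixed $y$. If the first indicator is one, then $\Phi_{k+j}u$ extends $y$ by placing $j$ elements in the window of $a_k$. As $\Phi_{k+j}$ is a bijection, this leaves at most $w^j$ choices of $u$.

If the second indicator is one, the same argument leaves at most $w^{j-1}$ choices of $u|_{k+j-1}$. There are then at most $w$ positions for $a_{k+j}$. $\square$

We now start a fence in the equilibrium of a fence that is one element longer. For a long time, its first element behaves as though the extra element were present.

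**Lemma 3.** *Let $r<n$ and $w\le n/40$. Choose a uniform placement of $Z_{r+1}$ and delete $a_{r+1}$. To the resulting placement of $Z_r$, apply any fixed network of width $w$ and depth*
$$D\le \frac{rn}{200w}.$$
*Then the final value of $h$ has mean $\rho_{r+1}+O(0.32^r)$, with an absolute implied constant.*

**Proof.** Let $\nu$ be the uniform distribution on placements of $Z_{r+1}$. Let $\mu^t$ be the distribution of the placement of $Z_r$ after $t$ rounds, so that $\mu^0=\nu_r$. For $k\le r$ put
$$d_k(t)=n^k\max_y|\mu^t_k(y)-\nu_k(y)|.$$
Then $d_k(0)=0$. Also put $d_{r+1}(t)=\beta$ for all $t$, where
$$\beta=n^{r+1}\max_u\nu(u)\le\frac{e^{r+1}}{v_{r+1}}=O\big((e\pi/2)^r\big).$$
Here we used $n(n-1)\cdots(n-r)\ge(n/e)^{r+1}$ and Lemma 1.

Apply (1) to $\mu^t$ with $l=r$. Apply it also to $\nu$ with $l=r+1$, recalling that the round preserves $\nu$. Subtracting, and writing $\theta=w/n$, we obtain
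$$d_k(t+1)\le d_k(t)+2\sum_{j=1}^{r+1-k}\theta^j\,d_{k+j}(t)\qquad(1\le k\le r).\tag{2}$$
The last summand comes from the one term that appears for $\nu$ but not for $\mu^t$.

We claim that
$$d_k(t)\le\beta\,20^{-(r+1-k)}(1+80\theta)^t\qquad(1\le k\le r+1).$$
This is clear if $t=0$ or $k=r+1$. The inductive step follows from (2), because $\theta\le1/40$ gives
$$1+2\sum_{j\ge1}(20\theta)^j\le1+80\theta.$$
Since $80\theta D\le 2r/5$, we conclude that
$$d_1(D)\le\beta\,20^{-r}e^{2r/5}=O\big((\pi e^{7/5}/40)^r\big)=O(0.32^r).$$

Finally, $0\le h\le1$ and there are $n$ positions. The means of $h$ under $\mu^D$ and $\nu$ therefore differ by at most $d_1(D)$. The latter mean is $\rho_{r+1}$, by Lemma 1. $\square$

We can now define the hard partial orders. For $r<n$, let $m=\lfloor n/(r+1)\rfloor$. Let $P_{n,r}$ be the disjoint union of $m$ copies of $Z_r$ and $n-mr$ isolated elements. Choose distinct isolated elements $z_1,\dots,z_m$, one for each fence.

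Let $h_j$ be the function $h$ for the $j$th fence. Let $A_j$ be the event that $z_j$ lies on the side of that fence's element $a_r$ on which $a_{r+1}$ would have to lie.

Take $X$ from $\lambda$. Then
$$\mathbf P(X\in A_j)=\rho_r,\qquad \mathbf E\,h_j(X)=\rho_r.$$
Conditional on $X\in A_j$, the $j$th fence together with $z_j$ forms a uniform placement of $Z_{r+1}$. However, $z_j$ is isolated in $P_{n,r}$, so the fence subsequently evolves as a placement of $Z_r$. This is exactly the experiment of Lemma 3.

We have $0.32<1/3$ and $32/(27\pi)>1/3$. Lemmas 1 and 3 therefore give an absolute constant $r_0$ with the following property. If $r_0\le r<n$ and $w\le n/40$, then $\rho_r\ge3/5$, and every network $W$ of width $w$ and depth at most $rn/(200w)$ satisfies
$$\big|\,\mathbf E[h_j(WX)\mid X\in A_j]-\rho_r\,\big|\ \ge\ \tfrac13\,3^{-r}.\tag{3}$$
The sign of the difference is that of $\rho_{r+1}-\rho_r$, whatever $W$ may be. Thus (3) also holds when $W$ is random and independent of $X$.

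Using all $m$ fences together amplifies this small bias.

**Theorem 1.** *Let $b=b(n)=o(n)$ and $2\le w=w(n)\le n/40$, and put $r=\lfloor\log_{10}(n/(b+1))\rfloor$. Consider any sampler for $P_{n,r}$ with $b$ questions, width $w$, and depth at most*
$$\frac{n}{500\,w}\,\log\frac{n}{b+1}.$$
*Its error, averaged over a uniformly random start, tends to $1$ as $n\to\infty$.*

**Proof.** We have $r\to\infty$ and $200\log10<500$. For large $n$, the depth is therefore at most $rn/(200w)$, and (3) applies. Also $m\ge n/(2r)$.

For $x,y\in\Omega(P_{n,r})$ define
$$S(x,y)=\frac1m\sum_{j=1}^m\mathbf 1\{x\in A_j\}\,h_j(y),\qquad s=\frac{3^{-r}}{10}.$$
If $X$ and $Y$ are independent and uniform, then $\mathbf E\,S(X,Y)=\rho_r^2$. For any fixed network $W$ of the permitted width and depth, (3) gives
$$|\mathbf E\,S(X,WX)-\rho_r^2|\ge\tfrac13\rho_r3^{-r}\ge 2s.\tag{4}$$

Next we show that both statistics are concentrated. Generate $X$ from a uniform bijection $\sigma$ between elements and positions, together with independent uniform extensions $\omega_1,\dots,\omega_m$ of $Z_r$. The $j$th fence receives the set of positions given to it by $\sigma$, and fills them in the order $\omega_j$.

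By fact 2 of Section 2, the $j$th summand of $S(X,WX)$ depends only on $\omega_j$, this set of positions, and the position of $z_j$. Changing one $\omega_j$ thus changes $S$ by at most $1/m$. Exchanging two values of $\sigma$ changes it by at most $2/m$.

Expose the $\omega_j$, and then the values of $\sigma$, one at a time. The resulting Doob martingale has $m$ increments bounded by $1/m$ and $n$ bounded by $2/m$. The squares of these bounds sum to at most $5n/m^2$. For $S(X,Y)$ we expose the data for both $X$ and $Y$, and the sum is at most $10n/m^2$.

By the Azuma–Hoeffding inequality [12], either statistic differs from its mean by $s$ or more with probability at most
$$2\exp\Big(-\frac{s^2m^2}{20n}\Big)\le 2\exp\Big(-\frac{9^{-r}n}{8000\,r^2}\Big)\le 2e^{-(b+1)\gamma_r},\qquad \gamma_r=\frac{(10/9)^r}{8000\,r^2}.$$
The last step uses $n\ge10^r(b+1)$. Note that $\gamma_r\to\infty$.

Let $\mathcal E=\{(x,y):|S(x,y)-\rho_r^2|<s\}$. An independent uniform pair lies in $\mathcal E$ with probability $1-o(1)$.

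Now let $X'$ be the sampler's output from $X$, and fix the sampler's random bits. Then $X'=WX$ for one of at most $2^b$ networks $W$, and this list of networks does not depend on $X$. By (4) and a union bound,
$$\mathbf P\big((X,X')\in\mathcal E\big)\le2^{b+1}e^{-(b+1)\gamma_r}=o(1).$$
The bound is uniform in the random bits, so it also holds unconditionally.

Hence the distribution of $(X,X')$ is at variation distance $1-o(1)$ from $\lambda\times\lambda$. Since $X$ has distribution $\lambda$, this distance equals the average error. $\square$

## 4. Upper bounds and related chains

We begin with two scheduling observations. Both use the fact that $\tau_i$ and $\tau_{i'}$ commute unless $|i-i'|=1$. A *scan* applies some subset of $\tau_1,\dots,\tau_{n-1}$ in increasing order.

**Lemma 4.** *Any sequence of $T$ scans is equivalent to a network of width $2$ and depth at most $2T+n$. Any network of width $2$ and depth $D$ is equivalent, for each $w\ge2$, to one of width $w$ and depth at most $2\lceil D/\lfloor w/2\rfloor\rceil$.*

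**Proof.** Put the gate $\tau_i$ of the $t$th scan in round $2t+i$. Gates in the same round have distinct indices of equal parity, so they are disjoint. Gates whose indices differ by one keep their relative order. This proves the first statement.

For the second, consider $q=\lfloor w/2\rfloor$ consecutive rounds, numbered $1,\dots,q$. Call $\tau_i$ in round $t$ *early* if $i$ is at distance at least $t$ from every multiple of $w$. Any gate that precedes an early gate and overlaps it is itself early. We may therefore perform all the early gates first.

The early gates lie inside the windows $[kw+1,(k+1)w]$. The remaining gates lie inside the disjoint intervals $[kw-q+1,kw+q]$, which have length at most $w$. Two rounds of width $w$ thus suffice. $\square$

A step of the *promotion chain* [2] chooses $j$ uniformly from $\{1,\dots,n\}$ and applies the scan $\tau_j,\dots,\tau_{n-1}$. Wang [16, Corollary 1.2] proves that, for every $n$-element partial order and every initial distribution, $T$ steps multiply the relative entropy with respect to $\lambda$ by at most $(1-1/n)^T$. We use this result only for the upper bound in the next theorem.

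Let $R(n,w,\varepsilon)$ be the least $D$ such that every $n$-element partial order has an oblivious sampler of width $w$ and depth $D$ with error at most $\varepsilon$ from every start.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$, all $2\le w\le n/40$ and all $e^{-n}\le\varepsilon\le1/4$,*
$$c\,\frac nw\log\frac n\varepsilon\ \le\ R(n,w,\varepsilon)\ \le\ C\,\frac nw\log\frac n\varepsilon.$$
*For the same $n$ and $w$, exact sampling requires $R(n,w,0)>n(n-1)/(200w)$.*

**Proof.** The initial relative entropy is at most $\log n!\le n\log n$. By Wang's bound and Pinsker's inequality, $\lceil n\log(\varepsilon^{-2}n\log n)\rceil$ promotion steps give error at most $\varepsilon$. Lemma 4 yields the upper bound.

For $\varepsilon\ge1/n$, the lower bound is Theorem 1 with $b=0$.

For $\varepsilon<1/n$, take $r=\lfloor\log_3(1/\varepsilon)\rfloor-2$, so that $r_0\le r<n$ when $n$ is large. Consider an oblivious sampler for $P_{n,r}$ of depth at most $rn/(200w)$. By (3), there is a start in $A_1$ from which the mean of $h_1$ at the output differs from its mean under $\lambda$ by at least $3^{-r}/3>\varepsilon$. Since $0\le h_1\le1$, the error at that start exceeds $\varepsilon$. Thus
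$$R(n,w,\varepsilon)>\frac{rn}{200w},$$
and $r$ has order $\log(n/\varepsilon)$.

For $\varepsilon=0$, use the same argument with $r=n-1$. $\square$

Theorem 1 with $w=2$, together with Lemma 4, also limits sequential algorithms built from scans in one direction.

**Corollary 1.** *An oblivious sampler consisting of $T$ scans, with error at most $1/4$ from every start on every $n$-element partial order, has $T\ge(1/2000-o(1))\,n\log n$.*

In particular, the order of Wang's bound for promotion cannot be improved by choosing the starting positions systematically, by correlating them, or by omitting gates.

Such choices do remove the logarithm on the classical examples. Call $P$ a *rooted forest* if every element has at most one upper cover. The three examples of [5] are rooted forests: the antichain, a chain with one isolated element, and two disjoint chains. The following is essentially the probabilistic proof of the hook formula for trees (see [14]), expressed in gates.

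**Proposition 1.** *There is an oblivious sampler consisting of $n-1$ scans that is exact, from every start, on every $n$-element rooted forest. It can be run in $O(n/w)$ rounds of width $w$, for $2\le w\le n$.*

**Proof.** For $k=n,n-1,\dots,2$, choose $j$ uniformly from $\{1,\dots,k\}$ and apply $\tau_j,\dots,\tau_{k-1}$.

Let $F$ be the forest occupying the first $k$ positions before this scan. At each gate, the element being carried either passes its neighbour or is blocked by a larger element, which is carried on in its place. The element arriving at position $k$ is therefore the root of the tree of $F$ that contained the element at position $j$.

So each root is selected with probability equal to the size of its tree divided by $k$, whatever the current order of $F$. This is also its probability of coming last in a uniform extension of $F$. Exactness follows by induction, and Lemma 4 gives the number of rounds. $\square$

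Finally, some restriction on the number of questions in Theorem 1 is necessary. With $\lceil\log_2n!\rceil$ questions, a sampler can learn the start. Given unlimited computation, it can then choose a uniform target extension and reach it by odd–even transposition sorting, in $n$ rounds of width two [9, Section 5.3.4]. Every pair that it transposes appears in opposite orders in two extensions, and so is incomparable.

Thus $O(n\log n)$ questions permit depth $O(n)$ at width two. Theorem 1 shows that, in the worst case, $o(n)$ questions do not.

## 5. Conclusions

We have determined, up to a constant factor, the worst-case number of rounds needed by oblivious samplers that transpose neighbouring elements, for widths $2\le w\le n/40$ and errors $e^{-n}\le\varepsilon\le1/4$. The logarithmic factor persists under any dependence between the choices, and under unlimited work within windows. Its source here is the correlation along a fence, which rooted forests do not force a sampler to overcome.

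We have not proved that order $n^2\log n$ gates are necessary in total. A sequence with few gates can have large depth, for instance if its scans keep changing direction, and our argument does not rule out a gain from such sequences. Whether an oblivious sampler can use $O(n^2)$ gates on every partial order remains open.

## Appendix A. Linear extensions of a fence

**Proof of Lemma 1.** View a uniform placement of $Z_r$ as coming from a uniform extension of $Z_r$ together with $n-r$ isolated elements. Insert a further isolated element $z$ into one of the $n+1$ gaps, chosen uniformly. Given the placement, the probability that $z$ follows $a_1$ is $h$.

The relative order of $z,a_1,\dots,a_r$ is uniform among $(r+1)|\Omega(Z_r)|$ possibilities. Those in which $z$ follows $a_1$ are the extensions of
$$z\succ a_1\prec a_2\succ\cdots,$$
which is the dual of $Z_{r+1}$. Hence
$$\mathbf E\,h=\frac{|\Omega(Z_{r+1})|}{(r+1)|\Omega(Z_r)|}=\rho_r.$$

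The number $|\Omega(Z_r)|$ is the $r$th Euler zigzag number. The classical series for these numbers [15] is
$$v_r=2\Big(\frac2\pi\Big)^{r+1}\sum_{k\ge0}\frac{(-1)^{k(r+1)}}{(2k+1)^{r+1}}.$$
Put $x_r=(-1/3)^{r+1}$. The sum equals $1+x_r+O(5^{-r})$, which gives the estimate for $v_r$. Since $x_{r+1}-x_r=-\tfrac43x_r$, we obtain
$$\rho_r=\frac2\pi\Big(1-\frac43x_r\Big)+O(5^{-r}),\qquad \rho_{r+1}-\rho_r=\frac{32}{9\pi}\,x_r+O(5^{-r}).$$
The remaining assertions follow. $\square$
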